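# Hessenberg Reduction at the I/O Cost of Matrix Multiplication, for All Matrix Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohanty showed that an $N\times N$ matrix can be reduced to Hessenberg form in $O(N^3/(B\sqrt M))$ I/Os when $N\ge M^{3/2}$. Here $M$ is the size of the main memory and $B$ that of a disk block. We extend this bound to every $N\ge\sqrt M$, with no logarithmic loss, in two settings.

In exact real arithmetic, we give deterministic cache oblivious algorithms for the Hessenberg, tridiagonal, bidiagonal and Hessenberg-triangular reductions. They take $O(N^\omega/(BM^{\omega/2-1}))$ I/Os and $O(N^\omega)$ operations, where $\omega\in(2,3]$ is the exponent of any fixed bilinear matrix multiplication scheme. No numerical stability is claimed for them.

In finite precision, with words of $\log_2(N/\epsilon)$ bits, we compute a Hessenberg form with backward error $\epsilon$ in $O(N^3/(B\sqrt M))$ I/Os. For fixed $c>0$ and $N\ge M^{1/2+c}$, this is done with Householder transformations in $O(N^3)$ operations. For $N\le M^{3/4}$, it is done by a randomised polynomial time algorithm, which in fact returns a real Schur form.

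## 1 Introduction

A dense eigenvalue computation usually begins with an orthogonal reduction of the input to a condensed form. The direct reductions read the whole unreduced part of the matrix once per column, and so spend $\Theta(N^3/B)$ I/Os on large inputs. Two matrices of the same size can be multiplied in $O(N^3/(B\sqrt M))$ I/Os, and in fewer with a fast scheme. We ask whether the reductions can be made as cheap as a multiplication, whatever the size of the matrix relative to the memory.

### 1.1 The External Memory Model

We use the model of Aggarwal and Vitter [2], and count seeks as in [20]. An I/O moves a block of $B$ words between the disk and a main memory of $M$ words. A seek is incurred when that block does not follow the one last accessed. Inputs and outputs are in row major order.

We assume that $M/B$ exceeds a suitable constant; a tall cache is not needed. We also assume $N\ge\sqrt M$, and write $k=N/\sqrt M$. Unmarked norms are spectral norms.

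### 1.2 Known Algorithms

Mohanty [20, §4.3.2.4] reduces a matrix first to banded Hessenberg form and then to Hessenberg form. For a tall cache, he obtains the following bounds.

| Range | I/Os |
|---|---|
| $N\ge M^{3/2}$ | $O(N^3/(B\sqrt M))$ |
| $M^{3/4}\le N<M^{3/2}$ | $O(N^{8/3}/B)$ |
| $\sqrt M<N<M^{3/4}$ | $O(N^3/\sqrt M)$ |

He obtains the same bounds for the Hessenberg-triangular reduction, and the first of them for the tridiagonal and bidiagonal reductions when $N\ge M$. The first bound matches the lower bound of [4], which applies to a class of conventional algorithms.

For symmetric matrices, successive band reduction [10] has since been made communication efficient [3, 5]. These algorithms exploit the fact that a symmetric banded matrix is sparse. A banded Hessenberg matrix has a full upper triangle, which keeps feeding into the band. Spectral divide and conquer [3] avoids condensed forms, but pays for a matrix multiplication in every iteration. Its worst case analyses [6, 11] carry polylogarithmic factors.

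Operation counts have a separate history. Schönhage [23] applied fast multiplication to unitary reductions. Krylov bases can be computed in $O(N^\omega\log N)$ operations [17]. Neiger, Pernet and Villard [22], building on [21], need $O(N^\omega)$ operations for one starting vector and $O(N^\omega\log\log N)$ in general. With a QR decomposition, this already gives the operation count of Theorem 1(a) when $e_1$ is a cyclic vector. We know of no I/O analysis of these algorithms.

### 1.3 Contributions of this Paper

Fix a bilinear scheme that multiplies real $n_0\times n_0$ matrices with $n_0^\omega$ multiplications, where $2<\omega\le3$.

**Theorem 1.** *Suppose that a word holds a real number, and that arithmetic, square roots and comparisons are exact. For all real $N\times N$ inputs, the following can be computed deterministically and cache obliviously, with the orthogonal factors given explicitly:*

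*(a) a Hessenberg form $Q^TAQ$ with $Qe_1=e_1$, which is tridiagonal if $A$ is symmetric;*

*(b) a Hessenberg-triangular form $(Q^TAZ,\,Q^TEZ)$ of any pair $(A,E)$, singular or not;*

*(c) a bidiagonal form $U^TAV$.*

*Each takes $O(N^\omega)$ operations, $O(N^2)$ space, $O(N^\omega/(BM^{\omega/2-1}))$ I/Os and $O((N/\sqrt M)^\omega)$ seeks.*

With $\omega=3$ this removes the size restrictions of [20]. With $\omega<3$ it also improves the bound in the range treated there. Section 4.4 shows that the I/O bound in (a) cannot be improved without improving approximate matrix multiplication.

The intermediate steps behind Theorem 1 are not orthogonal, and they test numbers for equality with zero. Our second result shows that the conventional bound does not depend on exact arithmetic.

**Theorem 2.** *Let $0<\epsilon<1/2$, and let a word have $\lceil\log_2(N/\epsilon)\rceil$ bits. Let $A$ be a real $N\times N$ matrix with $\|A\|\le1$, whose entries occupy $O(1)$ words each. Real matrices $Q$ and $H$, with $H$ Hessenberg and*
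$$\|Q^TQ-I\|\le\epsilon,\qquad \|A-QHQ^T\|\le\epsilon,$$
*can be computed in $O(N^3/(B\sqrt M))$ I/Os and $O(N^3/M^{3/2})$ seeks in each of the following cases.*

*(a) $N\ge M^{1/2+c}$, for a fixed $c>0$. The algorithm is deterministic, uses only Householder transformations and conventional products, performs $O(N^3)$ operations, and has $Qe_1=e_1$.*

*(b) $N\le M^{3/4}$. The algorithm is randomised, succeeds with probability at least $1-\epsilon$, and runs in time polynomial in $N$ and $\log(1/\epsilon)$. Here $H$ is quasi-triangular.*

The two cases cover all sizes. In case (b) we claim neither $O(N^3)$ operations nor $Qe_1=e_1$.

### 1.4 Organisation of this Paper

Section 2 presents some preliminaries. Section 3 analyses a kernel basis algorithm for polynomial matrices, and Section 4 uses it to prove Theorem 1. Sections 5 and 6 prove the two cases of Theorem 2.

## 2 Preliminaries

### 2.1 Pages and Lean Procedures

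Divide the disk into *pages* of $\mu=\Theta(M)$ words, where $B$ divides $\mu$. Choose $\mu$ so that the main memory holds a sufficiently large constant number of pages, and evict the least recently used page when necessary. A page transfer costs one seek and $O(M/B)$ I/Os. It is therefore enough to prove bounds of $O(k^\omega)$ transfers for Theorem 1 and $O(k^3)$ for Theorem 2. An ideal cache [14] can imitate this paging, so an algorithm that never refers to $\mu$ is cache oblivious.

Let $\tau=\omega/2>1$. A procedure is *lean of size $L$* if it does not refer to $\mu$, performs $O(L^\tau)$ operations, works within $O(L)$ consecutive words, and makes $O((1+L/\mu)^\tau)$ transfers.

**Lemma 2.1.** *Suppose that a procedure of size $L$ consists of a bounded number of lean steps of size $O(L)$, and a bounded number of recursive calls. Suppose the sizes of these calls satisfy $\sum L_i^\tau\le\theta L^\tau$ for a constant $\theta<1$. Then the procedure is lean.*

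*Proof.* Keep arguments and workspace on a stack. Sizes fall geometrically along a chain of calls, so the space is $O(L)$. The $\tau$-th powers of the sizes in the recursion tree sum to at most $L^\tau/(1-\theta)$, which bounds the operations.

For a suitable constant $c$, a call of size below $c\mu$ stays within two pages. It costs $O(1)$ transfers, which we charge to its parent. A call of size $L'\ge c\mu$ makes $O((L'/\mu)^\tau)$ transfers outside its recursive calls. Summing over the tree completes the proof. ∎

In particular, the lemma allows two calls of half the size.

### 2.2 Basic Operations

**Lemma 2.2.** *The following are lean, with the sizes shown.*

1. *Sorting $L$ records of $O(1)$ words: size $L$.*
2. *A matrix product in which all three matrices have at most $L$ entries: size $L$.*
3. *The product of two $h\times h$ polynomial matrices of degree below $d$: size $h^2d$.*
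4. *The reduced row echelon form of a $p\times n$ matrix: size $pn$.*
5. *Gram–Schmidt orthonormalisation of $n$ independent vectors in $\mathbb R^p$: size $pn$.*

*Proof.* (1) Use binary merge sort. Consequently, transposing, permuting, padding, gathering entries and changing layouts are lean: sort the requests by address, scan, and sort back. We use such rearrangements without further mention.

(2) For square matrices in a recursive block layout, the number of transfers satisfies $T(n)=n_0^\omega T(n/n_0)+O(1+n^2/\mu)$, with $T(n)=O(1)$ for $n^2\le\mu$. Since $\omega>2$, this gives the bound, as in [14]. In general, pad the three dimensions to powers of two. Unless they are equal, halve the largest. This gives two calls, in each of which the product of the two largest dimensions is halved.

(3) Fix $q$ with $2q-1<q^\tau$, and pad $d$ to a power of $q$. Toom–Cook evaluation and interpolation take a bounded number of scans, and leave $2q-1$ products of size $h^2d/q$. For $d=1$, use (2).

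(4) Split the rows in half. Reduce the upper half to $R_1$. Use one product to clear the pivot columns of $R_1$ from the lower half, and reduce the result to $R_2$. Use another product to clear the pivot columns of $R_2$ from $R_1$. This subtracts from a row of $R_1$ only rows whose pivots lie to the right of its own. Finally, sort the rows by pivot. A single row takes a scan.

(5) Orthonormalise the first half of the vectors, project them out of the second half by two products, and orthonormalise what remains. ∎

For a matrix $F$ with $n$ rows, let $\operatorname{orth}(F)$ be the orthogonal matrix obtained by orthonormalising the pivot columns of $[F\ \ I]$. Column $i$ of $F$ lies in the span of the first $i$ columns of $\operatorname{orth}(F)$. If $F$ has $O(n)$ columns, this computation is lean of size $n^2$.

## 3 Kernel Bases of Polynomial Matrices

The algorithms of this section are known. The product and the kernel algorithm are due to Zhou, Labahn and Storjohann [24], and the order basis algorithm comes from [9, 15]. The row basis is found as in [18]. We prove their correctness along with the I/O bounds that we need.

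Let $s$ be a tuple of nonnegative integers, with sum $|s|$. The *$s$-degree* of a nonzero polynomial vector $p$ is $\max_j(\deg p_j+s_j)$. Let the columns of $P$ have $s$-degrees $u$. The *leading matrix* of $P$ has as its $(j,l)$ entry the coefficient of $x^{u_l-s_j}$ in $P_{jl}$. We call $P$ *$s$-reduced* if its leading matrix has independent columns [13].

If $P$ is $s$-reduced, comparison of leading coefficients gives two facts. The $s$-degree of $Pg$ equals the $u$-degree of $g$, even when $g$ contains negative powers of $x$. If $P'$ is $u$-reduced, then $PP'$ is $s$-reduced.

### 3.1 Products and Order Bases

**Lemma 3.1.** *Let $F$ and $P$ have $O(h)$ rows and columns. Suppose that $s$ bounds the column degrees of $F$, and $u$ bounds the $s$-degrees of the columns of $P$. Suppose $|s|,|u|=O(\xi)$ and $h\le\xi$. Then $u$ bounds the column degrees of $FP$, and computing $FP$ is lean of size $h\xi$.*

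*Proof.* The degree bound is immediate. Let $d=\lceil\xi/h\rceil$ and $y=x^d$. Expand column $j$ of $F$ as $\sum_\alpha F_{j,\alpha}y^\alpha$, and $P_{jl}$ as $\sum_\beta P_{jl,\beta}y^\beta$, with pieces of degree below $d$. Column $l$ of $FP$ is
$$\sum_{0\le\gamma\le u_l/d}y^\gamma\ \sum_j\ \sum_{0\le\alpha\le s_j/d}F_{j,\alpha}P_{jl,\gamma-\alpha}.$$
There are $O(h)$ pairs $(j,\alpha)$ and $O(h)$ pairs $(l,\gamma)$. So all the inner sums come from one product of matrices of order $O(h)$ and degree below $d$. Apply Lemma 2.2(3). ∎

**Lemma 3.2.** *Let $F$ have $O(h)$ rows and columns, and rank $r$. Let $\sigma$ be a power of two. From $F\bmod x^\sigma$, a lean procedure of size $h^2\sigma$ finds an $s$-reduced basis $P$ of the module $\{p:Fp\equiv0\bmod x^\sigma\}$. The matrix $P$ is nonsingular and has degree at most $\sigma$. Its $s$-degrees $u$ satisfy $|u|\le|s|+r\sigma$.*

*Proof.* Suppose $\sigma=1$. Order the columns by nondecreasing $s_j$, and find the echelon form of $F(0)$. For a pivot column $j$, take the vector $xe_j$. Any other column $j$ of $F(0)$ is a combination of earlier pivot columns, with coefficients $c_{ij}$; for it take $e_j-\sum_ic_{ij}e_i$.

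Subtracting multiples of the latter vectors from any solution leaves a solution supported on the pivots, and this must be divisible by $x$. So we have a basis. Its leading matrix is unit triangular, and $|u|=|s|+\operatorname{rank}F(0)$.

If $\sigma>1$, find $P_1$ for $(F,s,\sigma/2)$, with $s$-degrees $v$. Then find $P_2$ for $(x^{-\sigma/2}FP_1,v,\sigma/2)$, and return $P_1P_2$. The second input also has rank $r$, so the claims follow by induction and Lemma 2.1. ∎

### 3.2 The Kernel Algorithm

---
**Algorithm 3.1.** *Kernel$(F,s,h)$*

**Input:** A matrix $F$ with at most $h$ rows and $3h$ columns, whose column degrees are bounded by $s$. Here $h\le\xi$ are powers of two, $\xi$ is fixed during the recursion, and $|s|\le\xi$.

**Output:** An $s$-reduced basis $K$ of $\{p:Fp=0\}$, whose $s$-degrees sum to at most $|s|$. Also, a maximal set of rows of $F$ that are independent over $\mathbb R(x)$.

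1. Apply Lemma 3.2 with $\sigma=2\xi/h$. Split the basis as $[P_0\ \ P_1]$, where $P_0$ consists of the columns annihilated by $F$. Let the $s$-degrees be $u_0$ and $u_1$.
2. Let $G=x^{-\sigma}FP_1$ and $t=u_1-\sigma$.
3. If $h=1$, return $P_0$, together with the row of $F$ if it is nonzero.
4. Split the rows of $G$ into $G_1$ and $G_2$, with at most $h/2$ rows each.
5. Let $K_1=\text{Kernel}(G_1,t,h/2)$, with $t$-degrees $v$.
6. Let $K_2=\text{Kernel}(G_2K_1,v,h/2)$, with $v$-degrees $w$.
7. Return $K=[P_0\ \ P_1K_1K_2]$, together with the union of the two sets of rows.

---

**Correctness.** Let $F$ have rank $r$, and let $P_1$ have $n_1$ columns. Each column of $FP_1$ is nonzero and divisible by $x^\sigma$. Hence $t\ge0$, and $t$ bounds the column degrees of $G$. Since $G$ has rank $r$, we have $n_1\ge r$. Lemma 3.2 gives
$$|u_0|+|t|+(n_1-r)\sigma\le|s|.\tag{1}$$
So $|t|\le\xi$ and $n_1\le r+h/2\le3h/2$, and the recursive calls are legal. If $h=1$, then $n_1=r$, the kernel of $G$ is zero, and Step 3 is correct.

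Every kernel vector of $F$ is of the form $P_0a+P_1b$ with $Gb=0$. The matrix $K_1K_2$ is a basis for these $b$, so $K$ is a kernel basis. It is $s$-reduced, being the product of $[P_0\ \ P_1]$ and the $(u_0,u_1)$-reduced matrix $\operatorname{diag}(I,K_1K_2)$. Its degrees sum to $|u_0|+|w|+(n_1-r)\sigma$. Since $|w|\le|v|\le|t|$, this is at most $|s|$ by (1).

Finally, $F$ and $G$ have the same dependencies among their rows. Rows of $G_2$ are independent modulo those of $G_1$ exactly when their products with $K_1$ are independent.

**I/O complexity.** Take the size to be $h\xi$. Step 1 is lean of size $h^2\sigma=2h\xi$. Lemma 3.1 covers all the products. The two recursive calls have half the size, so the algorithm is lean.

## 4 Reduction to Hessenberg-Triangular Form, and Related Problems

### 4.1 Deflation from a Kernel Basis

Let $\Pi=xE-A$ have order $n$. We call $\Pi$ *nonsingular* if $\det\Pi$ is not the zero polynomial. For a set $J$ of indices, let $\mathcal N_J$ be the kernel of the rows of $\Pi$ outside $J$. Let $X_J\subseteq\mathbb R^n$ be spanned by the coefficient vectors of all members of $\mathcal N_J$.

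Algorithm 3.1, with $s=\mathbf 1=(1,\dots,1)$, finds a $\mathbf 1$-reduced basis of $\mathcal N_J$ in a lean step of size $n^2$. Write its columns as $p_i=\sum_{a=0}^{d_i}p_{i,a}x^a$, with $\mathbf 1$-degrees $u_i=d_i+1$. Comparing coefficients gives, modulo the span of $\{e_j:j\in J\}$,
$$Ap_{i,0}\equiv0,\qquad Ep_{i,a}\equiv Ap_{i,a+1}\quad(0\le a<d_i),\qquad Ep_{i,d_i}\equiv0.\tag{2}$$
The next fact belongs to Kronecker's theory of pencils.

**Lemma 4.1.** *The vectors $p_{i,a}$ form a basis of $X_J$. Hence $\dim X_J=|u|$.*

*Proof.* They clearly span $X_J$. Suppose $\sum c_{i,a}p_{i,a}=0$, and put $c_i=\sum_ac_{i,a}x^{-a-1}$. Write $[\,\cdot\,]_+$ for the polynomial part. By (2), $\Pi[x^{-a-1}p_i]_+\equiv-Ep_{i,a}$.

Thus $[\sum c_ip_i]_+$ belongs to $\mathcal N_J$, and equals $\sum g_ip_i$ for some polynomials $g_i$. Then $\sum(c_i-g_i)p_i$ has negative degree. Reducedness gives $\deg(c_i-g_i)<-d_i$, so $c_{i,a}=0$ for $a<d_i$. The remaining relation involves only the leading vectors $p_{i,d_i}$, which are independent. ∎

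**Lemma 4.2.** *Let $r=\dim X_J$. In each of the following cases, a lean step of size $n^2$ finds orthogonal $Q$ and $Z$ such that $Q^T\Pi Z$ is block upper triangular, with a leading block of order $r$.*

*(i) $\Pi$ is nonsingular.*

*(ii) Each $\Pi p_i$ is a polynomial multiple, possibly zero, of a specified coordinate vector $e_{j_i}$. In this case the leading block is in Hessenberg-triangular form, and the first $r$ columns of $Q$ span a space containing every $e_{j_i}$.*

*Proof.* Let $Z_0$ list the vectors $p_{i,d_i},\dots,p_{i,0}$ for each $i$ in turn, and let $Z=\operatorname{orth}(Z_0)$. By Lemma 4.1, the first $l$ columns of $Z$ and $Z_0$ have the same span for every $l\le r$.

(i) There are exactly $|J|$ columns $p_i$. By (2), $AX_J+EX_J$ lies in the span of the $e_j$ with $j\in J$ and the $Ep_{i,a}$ with $a<d_i$. These are $r$ vectors. Apply $\operatorname{orth}$ to them to get $Q$.

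(ii) Let $Y_0$ list $e_{j_i},Ap_{i,d_i},\dots,Ap_{i,1}$ for each $i$ in turn, and let $Q=\operatorname{orth}(Y_0)$. For each $i$, (2) now holds modulo $e_{j_i}$ alone. So $E$ maps column $l$ of $Z_0$ into the span of the first $l$ columns of $Y_0$. Likewise, $A$ maps it into the span of the first $\min\{l+1,r\}$ columns. ∎

### 4.2 Nonsingular Pencils

A single kernel basis may split off only a small block. We therefore search for a set $J$ that splits off a constant fraction of the pencil. The search is cheap, because it works on a polynomial matrix whose order is halved in each round.

---
**Algorithm 4.1.** *Hessenberg-triangular reduction of a nonsingular pencil*

**Input:** A nonsingular $\Pi$ of order $n$.

**Output:** Orthogonal $Q$ and $Z$ that reduce $\Pi$ to Hessenberg-triangular form.

1. Set $J=\{1,\dots,n\}$, $D=\Pi$ and $u=\mathbf 1$.
2. While $|J|>1$ and $|u|>2n/3$, do the following.
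   - Split $J$ into halves $J'$ and $J''$.
   - Find a $u$-reduced kernel basis $K$ of the rows $J''$ of $D$, with $u$-degrees $u'$. Let $D'$ be the product of the rows $J'$ of $D$ with $K$.
   - Find $u''$ and $D''$ in the same way, with the halves interchanged.
   - Replace $(J,D,u)$ by $(J',D',u')$ if $|u'|\ge|u''|$, and by $(J'',D'',u'')$ otherwise.
3. Compute a basis of $\mathcal N_J$ directly from $\Pi$.
4. If $|J|=1$, apply Lemma 4.2(ii) and recurse on the trailing block. Otherwise, apply Lemma 4.2(i) and recurse on both diagonal blocks.
5. Multiply the transformations together.

---

**Correctness.** Throughout Step 2, $D$ consists of the rows $J$ of $\Pi K_J$, for some $\mathbf 1$-reduced basis $K_J$ of $\mathcal N_J$ with degrees $u$. This basis is never formed. Initially $K_J=I$, and $K_JK$ serves for $J'$. In particular, $u$ bounds the column degrees of $D$, and $|u|=\dim X_J$.

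Since $\Pi$ is nonsingular, $\mathcal N_J$ spans over $\mathbb R(x)$ the same space as the vectors $\Pi^{-1}e_j$, $j\in J$. This space is the sum of those for $J'$ and $J''$, so it lies in $(X_{J'}+X_{J''})\otimes\mathbb R(x)$. Hence $X_J\subseteq X_{J'}+X_{J''}$, and one round reduces $|u|$ by at most half.

On exit, therefore, $|u|>n/3$, and either $|J|=1$ or $|u|\le2n/3$. The diagonal blocks are again nonsingular. A block upper triangular pencil with Hessenberg-triangular diagonal blocks is itself Hessenberg-triangular.

**I/O complexity.** Let $\xi$ be $n$ rounded up to a power of two. In round $i=0,1,\dots$, the matrix $D$ has order at most $h=\xi/2^i$. That round is lean of size $h\xi$, by Section 3. These sizes halve, so Step 2 is lean of size $n^2$.

The recursive calls have orders at most $2n/3$, with sum at most $n$. Lemma 2.1 applies with $L=n^2$ and $\theta=(2/3)^{\omega-1}$.

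### 4.3 The Four Reductions

We now prove Theorem 1, by giving a lean procedure of size $N^2$ for each problem.

**Hessenberg-triangular form.** Apply Algorithm 3.1 to $\Pi$, and let $J$ be the complement of the set of independent rows that it returns. If $J$ is empty, use Algorithm 4.1.

Otherwise $\mathcal N_J$ is the kernel of $\Pi$, and its basis has $|J|$ columns. Pair these with the indices in $J$, and apply Lemma 4.2(ii). Let $Q_2$ and $Z_2$ hold the last $N-r$ columns of $Q$ and $Z$.

The range of $\Pi$ and the $e_j$, $j\in J$, together span $\mathbb R(x)^N$. The matrix $Q_2^T$ annihilates these $e_j$, and also the first $r$ columns of $\Pi Z$. So the square pencil $Q_2^T\Pi Z_2$ is onto, and hence nonsingular. Reduce it by Algorithm 4.1.

**Hessenberg and tridiagonal forms.** Take $E=I$. Apply Lemma 4.2(ii) with $J=\{1\}$, and then Algorithm 4.1 to the trailing block. This gives $Qe_1=e_1$. The matrix $Q^TZ$ is both orthogonal and triangular, so it is diagonal. Hence $Q^TAQ$ is Hessenberg.

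**Bidiagonal form.** Let $G=A^TA$ have rank $r$, and write $\operatorname{orth}(G)=[V_1\ \ V_0]$, where $V_1$ has $r$ columns. Then $AV_0=0$. Tridiagonalise $V_1^TGV_1$, and absorb the transformation into $V_1$.

The resulting tridiagonal matrix is positive definite. Its Cholesky factor $R$ is bidiagonal, and is found in a scan. We invert $R$ by Lemma 2.2(4). The matrix $U_1=AV_1R^{-1}$ has orthonormal columns. With $U=\operatorname{orth}(U_1)$ and $V=[V_1\ \ V_0]$, we get $U^TAV=\operatorname{diag}(R,0)$. ∎

### 4.4 A Reduction from Matrix Multiplication

Let $X$ and $Y$ be $n\times n$ matrices, and let $S$ be the $3n\times3n$ matrix with ones on the subdiagonal and zeros elsewhere. For $\eta>0$, put
$$F=\begin{pmatrix}I&0&0\\0&I&0\\0&\eta Y&I\end{pmatrix},\qquad A=FSF^{-1}+\begin{pmatrix}0&0&X\\0&0&0\\0&0&0\end{pmatrix}.$$
The matrix $A$ can be written down in $O(1)$ scans, since it involves only shifted copies of $Y$.

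The matrix $F^{-1}AF$ is Hessenberg, with ones on the subdiagonal, and $Fe_1=e_1$. By the implicit Q theorem, the $Q$ of Theorem 1(a) is the orthogonal factor of $F$, once signs are chosen to make the subdiagonal of $Q^TAQ$ positive. The $(1,2)$ block of $Q^TAQ$ is then $\eta XYR^{-1}$, where $R$ is the Cholesky factor of $I+\eta^2Y^TY$.

As $\eta\to0$, $R$ tends to $I$, uniformly for bounded $Y$. Thus any algorithm for Theorem 1(a) multiplies matrices to any prescribed accuracy, with $O(n^2/B)$ additional I/Os.

## 5 Band Reduction using Nested Boxes

We turn to finite precision, and use the standard model of floating point arithmetic with unit roundoff $\mathbf u$. Matrices are stored in $m\times m$ tiles, where $m$ is a power of two and a tile fills $\Theta(1)$ pages. In this section the matrix has order $n$, and $k=n/m\ge4$. Indices start at zero.

**Lemma 5.1.** *Let $b_0\le m$ be a power of two, and let $\lambda=1+\log(m/b_0)/\log k$. A real matrix $A$ with $\|A\|\le2$ can be reduced to lower bandwidth $b_0$ in $O(\lambda k^3)$ transfers and $O(\lambda n^3)$ operations. There is an orthogonal $Q$, fixing the first coordinate vector, such that the computed transformation and banded matrix are within $n^{O(1)}\mathbf u$ of $Q$ and $Q^TAQ$.*

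The tile algorithm of [20, §3.3] reaches bandwidth $m$ by $O(k^2)$ Householder QR decompositions of one or two tiles. Each is applied with $O(k)$ tile products. It remains to reduce the bandwidth from $b\le m$ to $\beta=b/r$ in $O(k^3)$ transfers, for any power of two $r$ with $2\le r\le\sqrt k$. A total of $O(\lambda)$ such stages proves the lemma.

A stage is a band reduction in the sense of [10]. The use of boxes comes from [20, §4.3.2], and the grouping of transformations from [19, 20]. What we add is a second level of boxes, which lets a stage divide the bandwidth by $\sqrt k$ at any starting bandwidth.

### 5.1 The Bulge Chasing Steps

For $j,z\ge0$, let
$$I_{j,z}=\big[(j+1)\beta+zb,\ (j+1)\beta+(z+1)b\big)\cap[0,n).$$
Let $C_{j,0}=[j\beta,(j+1)\beta)$. For $z\ge1$, let $C_{j,z}$ consist of the first $\beta$ indices of $I_{j,z-1}$.

*Step $(j,z)$* exists if $I_{j,z}$ is nonempty. It computes a Householder QR decomposition $A[I_{j,z},C_{j,z}]=GR$, and applies $G$ as a similarity on the indices $I_{j,z}$. *Sweep $j$* performs the steps $(j,0),(j,1),\dots$ in order.

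Let $\mathcal P_j$ be the space of matrices with the following two properties.

- The columns before $C_{j,0}$ have lower bandwidth $\beta$.
- The columns in each of the sets $C_{j,0},I_{j,0},I_{j,1},\dots$ vanish below the next set in this list.

The input lies in $\mathcal P_0$. Sweep $j$ is a block diagonal similarity on the sets $I_{j,z}$, so it preserves $\mathcal P_j$. It also leaves every block $A[I_{j,z},C_{j,z}]$ triangular. The columns $C_{j,0}$ then have bandwidth $\beta$, and the columns $C_{j,z}$ vanish below $C_{j,z+1}$.

Since $I_{j+1,z}=(I_{j,z}\setminus C_{j,z+1})\cup C_{j,z+2}$, the matrix now lies in $\mathcal P_{j+1}$. After the last sweep it has bandwidth $\beta$.

### 5.2 Rescheduling and Aggregation

Call $C_{j,z}\cup I_{j,z}$ the *footprint* of a step. It lies in $[(j+1)\beta+(z-1)b,\ (j+1)\beta+(z+1)b)$. Steps with disjoint footprints can be interchanged, since neither alters the block that the other factorises.

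Let $j<j'$. Comparing endpoints gives the following.

- If the footprints of $(j,z)$ and $(j',z')$ meet, then $z-z'<2+(j'-j)$, and so $z+2j\le z'+2j'$.
- If $I_{j,z}$ and $I_{j',z'}$ meet, then also $z'\le z$.

Give step $(j,z)$ the coordinates $(j,z+2j)$. By the first observation, any schedule that respects the coordinatewise order gives the same result as the sweeps.

Cut the coordinate plane into *small boxes* of side $m/b$, and group these into *large boxes* of side $m/\beta$. A large box contains $r^2$ small ones. Process the large boxes, the small boxes within them, and the steps within those, each in lexicographic order. This respects the coordinatewise order.

The footprints in a box of side $s$ lie in an interval of length $O(sb)$. The principal submatrix on this interval is the *window* of the box, and it alone determines the transformations of the box. Small windows have order $O(m)$, and large ones have order $O(rm)$.

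Within a large box, put step $(j,z)$ in group $g=\lfloor zb/m\rfloor$. There are $O(r)$ groups, and a small box meets $O(1)$ of them. The sets $I_{j,z}$ of one group lie in an interval of length at most $3m$.

Let $U_g$ be the product of the matrices $G$ of group $g$, in order of execution. By the two observations, whenever two matrices $G$ overlap, the earlier one has a value of $z$ at least as large as the later one. So the product of all the $G$ in the box equals the product of the $U_g$ in decreasing order of $g$.

---
**Algorithm 5.1.** *Processing a large box*

**Input:** The current $A$, the accumulated $Q$, and a large box.

**Output:** $A$ and $Q$, updated by all the steps of the box.

1. Copy the large window to a scratch area. Set every $U_g$ to the identity.
2. For each small box, do the following.
   - Read its window from the scratch area, and perform its steps in-core.
   - Multiply each $G$ into its $U_g$, and into the product of the small box.
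   - Apply the latter product to the scratch area as a similarity.
3. Apply the $U_g$ to $A$ from both sides, and to $Q$ from the right, in decreasing order of $g$.

---

### 5.3 I/O and Seek Complexities

A small box costs $O(r)$ tile products. Its $(m/b)^2$ steps take $O(b^2m)$ in-core operations each, which is as much as one more tile product. Step 3 costs $O(rk)$ tile products.

The large boxes lie in $O(k)$ strips of sweeps, with $O(k/r)$ boxes in each. The total is
$$O(k^2/r)\cdot O(r^3+rk)=O(k^2r^2+k^3)=O(k^3)$$
tile products. Each takes $O(1)$ transfers and $O(m^3)$ operations.

### 5.4 Rounding Errors

Call an error *small* if it is $n^{O(1)}\mathbf u$. By the standard analysis of Householder QR [16, Ch. 19], each computed $G$ differs by a small error from an orthogonal matrix that triangularises the computed block up to a small error. Consider the exact iterates defined by these orthogonal matrices.

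Each computed aggregate has at most $n^2$ factors. Each computed window descends from the input through $n^{O(1)}$ extractions and multiplications by aggregates. All the exact factors are orthogonal, so the errors add, and every computed matrix is within a small error of its exact counterpart.

In the exact iterates, each step therefore leaves small entries where it should leave zeros. Interchanging steps with disjoint footprints does not alter these entries, so the same holds in the order of the sweeps.

Sweep $j$ is an isometry in the Frobenius norm that preserves $\mathcal P_j$. Hence the distance from $\mathcal P_{j+1}$ after the sweep exceeds the distance from $\mathcal P_j$ before it by at most the norm of these entries. The entries left below the band at the end of a stage are thus small, and we set them to zero. The errors of the initial tile reduction and of the stages add up. This proves Lemma 5.1. ∎

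**Proof of Theorem 2(a).** Take $b_0=1$ and $\mathbf u=(\epsilon/N)^{O(1)}$, so that a number occupies $O(1)$ words. If $N\ge M^{1/2+c}$, then $\lambda=O(1+1/c)$. Conversions between row major order and tiles are done by sorting. ∎

## 6 Reduction when $N\le M^{3/4}$

When $k$ is small, Lemma 5.1 needs too many stages to reach bandwidth one. But $O(1)$ stages still reach a bandwidth for which the band fits in the main memory. We then remove the upper triangle by a similarity of controlled condition, and finish in-core.

Tearing a matrix and solving a low rank modification of a diagonal matrix is Cuppen's method [12]; see [1] for a nonsymmetric version. Random perturbation as a means of controlling condition numbers is taken from [6, 7].

### 6.1 Regular Matrices

For $\Gamma\ge8n$, call a matrix of order $n$ *$\Gamma$-regular* if its eigenvalues are at least $1/\Gamma$ apart, and its matrix $V$ of unit eigenvectors has $\|V^{-1}\|\le\Gamma$. We use the following special case of the results of Banks, Garza-Vargas, Kulkarni and Srivastava.

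**Lemma 6.1** ([7, Theorems 1.6 and 1.7])**.** *There is an absolute constant $c_1\ge2$ with the following property. Let $A$ be real, of order $n\ge16$, with $\|A\|\le2$. Let $0<\delta\le1/n$, and let $G$ have independent entries uniform on $[-1,1]$. Then $A+\frac{\delta}{2n}G$ is $\delta^{-c_1}$-regular with probability at least $1-\delta$.*

In the notation of [7], take $M_n=G/\sqrt n$, $K=1/2$, $\gamma=\delta/(2\sqrt n)$ and $R=n$. Take $s,\varepsilon_1,\varepsilon_2$ to be suitable powers of $\delta$, and use $\|V^{-1}\|\le\sqrt n\,\kappa_V$. We draw $G$ only to the working precision, and count the difference as a rounding error.

**Lemma 6.2.** *Let $A'$ be $\Gamma$-regular, and let $\|A''-A'\|\le\eta\le\Gamma^{-4}$. Then $A''$ is $2\Gamma$-regular. Its eigenvalues and unit eigenvectors are within $\Gamma^3\eta$ of those of $A'$, up to order and phase.*

*Proof.* Write $A'=V\Lambda V^{-1}$. By the Bauer–Fike theorem and continuity, $A''$ has exactly one eigenvalue $\zeta$ within $\Gamma^2\eta$ of each $\lambda_i$. Let $x$ be a unit eigenvector for $\zeta$. Then
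$$(\Lambda-\zeta)V^{-1}x=V^{-1}(A'-A'')x.$$
So the coordinates of $V^{-1}x$ other than the $i$-th have norm at most $2\Gamma^2\eta$. Hence $x$ is within $4\sqrt n\,\Gamma^2\eta$ of a unit multiple of column $i$ of $V$. The eigenvector matrix changes by at most $4n\Gamma^2\eta\le1/(2\Gamma)$. ∎

### 6.2 An In-core Solver

We use Weyl's subdivision of the plane, and estimate distances to the spectrum by powers of the resolvent, an idea used in [8].

**Lemma 6.3.** *Let $S=D+U_1U_2^T$ be a complex $\Gamma$-regular matrix of order $n$. Here $D$ is diagonal, $U_1$ and $U_2$ have $p\le n$ columns, and all three have norm at most $\Gamma$. Fix $a>0$. With probability at least $1-1/\Gamma$, the eigenvalues and unit eigenvectors of $S$ can be found to within $\Gamma^{-a}$, in time polynomial in $n$ and $\log\Gamma$. The algorithm stores $O(np)$ numbers of $O(\log\Gamma)$ bits, and writes out the eigenvectors one at a time.*

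*Proof.* Let $h$ be a power of two close to a sufficiently large fixed power of $1/\Gamma$. Enclose the spectrum, with a margin, in a square whose side is a power of two and is $O(\Gamma^2)$. Translate it by a random offset in $[0,h/2)^2$, drawn to $O(\log\Gamma)$ bits.

The centres of its dyadic subsquares of side at least $h$ lie on a lattice of spacing $h/2$. By an area count, with probability at least $1-1/\Gamma$ they all stay at distance at least $h/\Gamma^2$ from the eigenvalues of $S$ and $D$.

At such a centre $z$, put $R_0=(z-D)^{-1}$ and $K=I-U_2^TR_0U_1$. Then $R=(z-S)^{-1}$ satisfies
$$R=R_0+R_0U_1K^{-1}U_2^TR_0,\qquad K^{-1}=I+U_2^TRU_1.$$
All these matrices have norm $\Gamma^{O(1)}$. So, within the stated space, we can compute $Rx$ with error at most $\eta\|x\|$, where $\eta$ is any fixed power of $1/\Gamma$.

Let $1/\rho$ be the distance from $z$ to the spectrum of $S$, and let $l=\lceil3\log_2\Gamma\rceil$. Diagonalising $S$ shows that
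$$\rho^l\le\|R^l\|_F\le\Gamma^2\rho^l.$$
Compute this norm one column at a time. Working in the eigenvector basis bounds the error in a column by $\Gamma^2((\rho+\Gamma^2\eta)^l-\rho^l)$. This is negligible against $\rho^l$, because $\rho=\Omega(\Gamma^{-2})$. Thus we know the distance to within a factor of two.

Subdivide the square level by level. Keep a subsquare of side $\ell$ if the estimate at its centre is at most $2\ell$. Every subsquare containing an eigenvalue is kept, and every kept centre is within $4\ell$ of an eigenvalue. Hence $O(n)$ subsquares are kept at each level. At side $h$ the centres form $n$ separated clusters. Pick one centre $z$ from each.

If $z$ is within $4h$ of $\lambda_i$, then $R$ differs from $v_iy_i^T/(z-\lambda_i)$ by at most $2\Gamma^3$. Here $v_i$ is a unit eigenvector, and $\|y_i\|\ge1$. The longest column of $R$, once normalised, is therefore within $O(h\Gamma^4)$ of a unit eigenvector. ∎

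### 6.3 The Recursive Algorithm

Let $C=5c_1$, and fix an integer $q\ge2C$. A call with tolerance $\delta$ uses numbers of $C_1\log(1/\delta)$ bits, for a sufficiently large constant $C_1$ depending on $q$. Its tile side $m$ is chosen for numbers of that length. Write
$$\Gamma=\delta^{-c_1},\qquad\delta'=\Gamma^{-5}=\delta^C,\qquad\gamma=(\delta')^{2c_1+1}/(16q).$$

---
**Algorithm 6.1.** *Diagonalise$(A,\delta)$*

**Input:** A real matrix $A$ of order $n$, with $\delta\le1/n$ and $\|A\|\le2-2\delta$.

**Output:** Complex $X$ and diagonal $\Lambda$, with $\|A-X\Lambda X^{-1}\|\le\delta$ and $\|X\|,\|X^{-1}\|\le4\Gamma$.

1. Form $A'=A+\frac\delta{2n}G$. If $n\le4m$, apply Lemma 6.3 to $0+A'I^T$, and return.
2. Let $b$ be the largest power of two not exceeding $m^2/(qn)$. By Lemma 5.1, reduce $A'$ to $A_1\approx Q^TA'Q$, of lower bandwidth $b$.
3. Cut the indices into $q$ nearly equal intervals, and let $T$ be the block upper triangular part of $A_1$. The remainder has at most $qb$ nonzero columns. Write it as $U_1U_2^T$, where $U_2$ selects these columns.
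4. For each $i$, let $(X_i,\Lambda_i)=\text{Diagonalise}(T_{ii},\delta')$. Move each entry of $\Lambda_i$ by at most $q\gamma$, so that its real part is congruent to $i\gamma$ modulo $q\gamma$.
5. Let $X_0=\operatorname{diag}(X_i)$ and $D=\operatorname{diag}(\Lambda_i)$. Let $T'$ be $X_0^{-1}TX_0$, with its diagonal blocks replaced by the $\Lambda_i$. Find the block unit upper triangular $Y$ with $T'Y=YD$, and put $W=X_0Y$.
6. Apply Lemma 6.3 to $S=D+(W^{-1}U_1)(W^TU_2)^T$. Let the eigenvalues be $\Lambda$ and the eigenvectors $Z$. Return $\Lambda$, and $X=QWZ$ with its columns normalised.

---

**Correctness.** Assume that all the random choices succeed. Then $A'$ is $\Gamma$-regular, and the base case follows from Lemmas 6.2 and 6.3. The diagonal blocks have norm at most $2-\delta$, so the recursive calls are legal.

After Step 4 we have $\|T_{ii}-X_i\Lambda_iX_i^{-1}\|\le2\delta'$, and entries of different $\Lambda_i$ are at least $\gamma$ apart. The blocks of $Y$ are determined, one block superdiagonal at a time, by
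$$Y_{ij}\Lambda_j-\Lambda_iY_{ij}=\sum_{i<l\le j}T'_{il}Y_{lj}.$$
This takes a bounded number of products and entrywise divisions by numbers of modulus at least $\gamma$. Also, $Y^{-1}=\sum_{l<q}(I-Y)^l$. Hence $\|W\|$ and $\|W^{-1}\|$ are at most $\delta^{-O(1)}$, with an exponent depending on $q$.

Regard the $X_i$ and $\Lambda_i$ as exact data, and let $Q$ be the orthogonal matrix of Lemma 5.1. The matrix $WDW^{-1}$ differs from $T$ only in its diagonal blocks, and by at most $2\delta'$. So $A''=QWSW^{-1}Q^T$ is within $3\delta'\le\Gamma^{-4}$ of $A'$. By Lemma 6.2, $A''$ is $2\Gamma$-regular. It follows that $S$ is $\delta^{-O(1)}$-regular.

The factors of $S$ are obtained by a bounded number of products, inversions and entrywise divisions. All the operands, and all the inverses used, have norm $\delta^{-O(1)}$. We invert by tile Householder QR and back substitution. The standard error bounds [16, Chs. 3, 8, 19] give a total error of $\delta^{-O(1)}\mathbf u$.

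For $C_1$ large enough, Lemmas 6.2 and 6.3 therefore give the eigenvalues and unit eigenvectors of $S$, and so those of $A''$, to within any prescribed fixed power of $\delta$. Since $A''$ is $2\Gamma$-regular and $\|A-A''\|\le\delta/2+\Gamma^{-4}$, the output conditions follow.

Note that $q$ affects $C_1$, but not the exponent $C$ by which the tolerance shrinks. This is what makes the recursion affordable.

**I/O and seek complexities.** Start with a matrix of order $N\le M^{3/4}$ and tolerance $\delta_0=(\epsilon/N)^{\Theta(1)}$. At depth $\ell$ a number occupies $\Theta(C^\ell)$ words. The order, the tile side and their ratio are
$$n_\ell=\Theta(N/q^\ell),\qquad m_\ell=\Theta\big(\sqrt{M/C^\ell}\big),\qquad k_\ell=\Theta\big(k(\sqrt C/q)^\ell\big).$$
Since $q\ge C$, we have $m_\ell^2/n_\ell=\Omega(M^{1/4})$. As $M$ exceeds a suitable constant, $b\ge1$, and all the matrices have order at least 16.

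Moreover $m_\ell/b=O(k_\ell)$, so Step 2 has $\lambda=O(1)$. The factors in Step 6 contain $O(nqb)=O(m_\ell^2)$ numbers, so that step runs in-core and writes $O(k_\ell^2)$ pages. The rest of a call consists of a bounded number of tile products of full matrices, inversions and sorts.

A call therefore costs $O(k_\ell^3)$ transfers. Charging each base case to its parent, the total is
$$\sum_\ell q^\ell\,O(k_\ell^3)=O(k^3)\sum_\ell\big(C^{3/2}/q^2\big)^\ell=O(k^3).$$
There are at most $2N$ calls, each failing with probability at most $2\delta_0$. Numbers occupy $O(N)$ words at every depth, so the time is polynomial. A run that exceeds these bounds is stopped and counted as a failure.

### 6.4 The Real Schur Form

**Proof of Theorem 2(b).** Let $\delta=\epsilon/(16N)$ and $\Gamma=\delta^{-c_1}$. By Lemma 6.1, the real matrix $A'=A+\frac{\delta}{2N}G$ is $\Gamma$-regular with probability at least $1-\delta$.

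Run Algorithm 6.1 on $A'$ with tolerance $\delta_0=\Gamma^{-a}$, for a large constant $a$. By Lemma 6.2, this gives the eigenvalues and unit eigenvectors of $A'$ to within $O(\Gamma^{3-a})$. A nonreal eigenvalue is at least $1/\Gamma$ from its conjugate, so we can tell which eigenvalues are real.

For a real eigenvalue, take the longer of the real and imaginary parts of the computed eigenvector. For an eigenvalue in the upper half plane, take both parts, as adjacent columns. The resulting real matrix is within $\Gamma^{O(1)-a}$ of the matrix $F$ formed by the same choices from exact eigenvectors.

This $F$ is a unit eigenvector matrix times a block diagonal matrix with singular values in $[1/2,1]$. Hence $\|F^{-1}\|\le2\Gamma$. Also, $F^{-1}A'F$ is block diagonal, with blocks of order at most two.

A tile Householder QR decomposition gives $F+\Delta=QR$, with $Q$ orthogonal and $\|\Delta\|\le\Gamma^{O(1)-a}$. Then $Q^TA'Q$ is within $\Gamma^{O(1)-a}$ of the quasi-triangular matrix $R(F^{-1}A'F)R^{-1}$. Compute $Q^TA'Q$, and set the entries below the diagonal blocks to zero to obtain $H$.

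For large enough $a$, both error bounds hold, and the failure probability is at most $\delta+4N\delta_0\le\epsilon$. These last steps take $O(k^3)$ transfers. ∎

## Conclusions

In exact arithmetic, the four reductions have the I/O, seek and operation bounds of one matrix multiplication, for every $N\ge\sqrt M$. In finite precision, Hessenberg reduction has the I/O and seek bounds of conventional multiplication over the same range.

We have not obtained all these properties from a single algorithm. It remains to find a backward stable reduction with the I/O bound of Theorem 1 for $\omega<3$. It also remains to attain the bound of Theorem 2 deterministically, in $O(N^3)$ operations, when $N=M^{1/2+o(1)}$.

## References

[1] L. Adams and P. Arbenz. Towards a divide and conquer algorithm for the real nonsymmetric eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, 1994.

[2] A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. *Commun. ACM*, 1988.

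[3] G. Ballard, J. Demmel and I. Dumitriu. Minimizing communication for eigenproblems and the singular value decomposition. arXiv:1011.3077.

[4] G. Ballard, J. Demmel, O. Holtz and O. Schwartz. Minimizing communication in numerical linear algebra. *SIAM J. Matrix Anal. Appl.*, 2011.

[5] G. Ballard, J. Demmel and N. Knight. Avoiding communication in successive band reduction. *ACM Trans. Parallel Comput.*, 2015.

[6] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *Found. Comput. Math.*, 2023.

[7] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava. Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. arXiv:2005.08930, version of May 2020.

[8] J. Banks, J. Garza-Vargas and N. Srivastava. Global convergence of Hessenberg shifted QR III. arXiv:2205.06804.

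[9] B. Beckermann and G. Labahn. A uniform approach for the fast computation of matrix-type Padé approximants. *SIAM J. Matrix Anal. Appl.*, 1994.

[10] C. Bischof, B. Lang and X. Sun. A framework for symmetric band reduction. *ACM Trans. Math. Software*, 2000.

[11] M. J. Colbrook. Schur decomposition with logarithmic precision in cubic time up to logarithmic factors. arXiv:2611.29923.

[12] J. J. M. Cuppen. A divide and conquer method for the symmetric tridiagonal eigenproblem. *Numer. Math.*, 1981.

[13] G. D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control*, 1975.

[14] M. Frigo, C. E. Leiserson, H. Prokop and S. Ramachandran. Cache-oblivious algorithms. *FOCS*, 1999.

[15] P. Giorgi, C.-P. Jeannerod and G. Villard. On the complexity of polynomial matrix computations. *ISSAC*, 2003.

[16] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

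[17] W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theoret. Comput. Sci.*, 1985.

[18] G. Labahn, V. Neiger, T. X. Vu and W. Zhou. Rank-sensitive computation of the rank profile of a polynomial matrix. *ISSAC*, 2022.

[19] B. Lang. Using level 3 BLAS in rotation-based algorithms. *SIAM J. Sci. Comput.*, 1998.

[20] S. K. Mohanty. *I/O Efficient Algorithms for Matrix Computations*. PhD thesis, IIT Guwahati. arXiv:1006.1307.

[21] V. Neiger and C. Pernet. Deterministic computation of the characteristic polynomial in the time of matrix multiplication. arXiv:2010.04662.

[22] V. Neiger, C. Pernet and G. Villard. Computing Krylov iterates in the time of matrix multiplication. *ISSAC*, 2024.

[23] A. Schönhage. Unitäre Transformationen großer Matrizen. *Numer. Math.*, 1973.

[24] W. Zhou, G. Labahn and A. Storjohann. Computing minimal nullspace bases. *ISSAC*, 2012.
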